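\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\St}{\mathbb S}
\newcommand{\X}{\mathbb X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\err}{err}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{prob}{Problem}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{\Roman{lem}}

\begin{document}

\title{An h-principle for Markov-modulated games with controlled diffusion, with an application to mean-field type control}
\author{Claude}
\date{Autonomous unpublished manuscript}
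\maketitle

\begin{abstract}
We study weakly coupled $n$-player games in which each agent has a scalar state modulated by its own Markov chain. The drift and the variance are affine in a control taken from a compact interval. The variance does depend on the control and is bounded away from zero, and the cost of control is separable and uniformly convex. We prove an h-principle for the Nash system. If $n$ is large, every smooth candidate value function which has mean-field scaling, and is feasible and individually rational at every point with a uniform margin, is a uniform limit of exact strong solutions. These solutions are values of exact Markov perfect equilibria in Borel feedbacks. Without the margin, feasibility and individual rationality are necessary. It follows that a regular interior decentralized feedback is a limit of exact equilibria, in costs and in trajectories, if it satisfies an explicit deterrence inequality. We verify this for the mean-field type optimal control of a model whose unique mean-field equilibrium is different. In that model the horizon is arbitrary, and the dependence of the variance on the control may be arbitrarily weak.

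\vspace{2mm}
\noindent\emph{Keywords:} Nash system, controlled diffusion, Markov-modulated, Markov perfect equilibrium, mean-field type control, mean-field game, convex integration
\end{abstract}

\section{Introduction}

A large population of weakly coupled agents leads to two limiting problems. In the mean-field game of \citet{HMC} and \citet{LL}, an agent optimizes against a frozen flow of laws. In mean-field type control \citep[e.g.][]{AD}, the law moves with the control. \citet{Tai} studies the second problem for diffusions which are modulated by independent Markov chains and controlled in both drift and diffusion. His Theorem~4.1 asserts that its optimal feedback is an approximate Nash equilibrium of the $n$-player game. This does not hold in general, because the two limiting problems have different solutions \citep{CDL}; Section~\ref{sec4} contains an example. It leaves open whether agents who react to each other's current states can sustain the cooperative optimum in equilibrium.

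When the noise is nondegenerate and only the drift is controlled, the answer is in general negative. \citet{CDLL} prove, for smooth monotone data, that the solution of the Nash system converges to that of the master equation. \citet{La} proves, for bounded continuous data under a convexity assumption, that every limit of approximate closed-loop equilibria is a weak mean-field equilibrium. See \citet{LF} and \citet{Dj} for extensions. With controlled diffusion, \citet{JT} and \citet{BH} prove convergence of open-loop equilibria under monotonicity conditions, and \citet{MZZ} solve the master equation for short horizons. Other limits are known to occur when strategies remember past play \citep{DGG,CR}, as in the folk theorem for repeated games \citep{FM}. They also occur for open-loop ergodic games with a $\liminf$ criterion \citep{TZ}.

This paper shows that, once the diffusion is controlled, cooperation can be sustained without memory, on a finite horizon, and with no error in the Nash inequalities. We work with drift and variance affine in the control, uniformly nondegenerate noise and a separable uniformly convex cost of control. The Nash system is then a fully nonlinear system of $n$ equations for $n$ functions.

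Our main result, Theorem~\ref{thm1}, is an h-principle for its strong solutions. It involves two pointwise conditions, feasibility and individual rationality. Every smooth limit of solutions satisfies them. Conversely, for large $n$, every smooth function with mean-field scaling which satisfies them with a uniform margin is a uniform limit of solutions. Theorem~\ref{thm2} deduces that a regular interior feedback satisfying a deterrence inequality is a limit of exact Markov perfect equilibria. Corollary~\ref{cor} applies this to a mean-field type optimum. In that example the Nash system also has a classical solution, whose controls converge to the unique mean-field equilibrium. Thus uniqueness and convergence for the Nash system can both fail among strong solutions, however weakly the control enters the variance. The feedbacks that we construct are only known to be Borel measurable.

The proof is by convex integration \citep{Gr}. We use laminates as in \citet{MS}, and an iteration of the kind found there and in \citet{DS}; for parabolic equations, see \citet{Ho} and \citet{MRS}. The difficulty here is that one agent affects another only at order $1/n$, so the system is parabolic near the given function. The new part of the proof consists of two steps. A balancing game in the plane lets $O(\log n)$ agents build up polynomially large externalities. Two agents who are then strongly coupled play a coordination game, and the choice between its two equilibria gives the other agents their incentives. The first step adapts the idea of transfers along tangent hyperplanes from \citet{FLM}.

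Section~\ref{sec2} introduces the game and its Nash system. Section~\ref{sec3} gives the h-principle, and Section~\ref{sec4} applies it to the mean-field type problem. Section~\ref{sec5} discusses the limits of the results. The convex integration is carried out in two appendices.

\section{Problem formulation}\label{sec2}

In this section we describe the model, define equilibrium and relate it to the Nash system. The horizon $T>0$ is arbitrary. Our notation is as follows.
\begin{center}
\begin{tabular}{lcl}
$|\cdot|$, $|\cdot|_\infty$ &:& the Euclidean norm and the maximum norm;\\
$q^*$, $Z_j$ &:& the transpose of $q$ and the $j$th column of $Z$;\\
$e_j$ &:& the $j$th coordinate vector;\\
$\bar\psi(x)$ &:& the average $\frac1n\sum_j\psi(x^j)$ for $x\in\R^n$, and likewise for other functions;\\
$\U=[u_-,u_+]$ &:& the action space, of length $\ell=u_+-u_-$;\\
$C$ &:& a generic constant.
\end{tabular}
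\end{center}

\subsection{The Markov-modulated game}

Let $\alpha^1,\dots,\alpha^n$ be independent Markov chains on a finite set $\St$ with a common generator. Let $\mathcal Q$ be the generator of $\alpha=(\alpha^1,\dots,\alpha^n)$, and let $w=(w^1,\dots,w^n)$ be an independent Brownian motion. The state of agent $i$ follows
\begin{equation}\label{state}
dx^i_t=(b_0+u^i_tb_1)\big(t,x^i_t,\bar\psi(x_t)\big)\,r(\alpha^i_t)\,dt
+\sqrt{2u^i_t}\;\sigma\big(t,x^i_t,\bar\phi(x_t)\big)\,r(\alpha^i_t)\,dw^i_t .
\end{equation}
Its cost from time $t$ on is
\[
\mathcal J^i=\E\Big[\int_t^T\big(h(s,x^i_s,\bar\varphi(x_s))+c(u^i_s)\big)r(\alpha^i_s)\,ds
+g\big(x^i_T,\bar\chi(x_T)\big)r(\alpha^i_T)\Big].
\]
This is the model of \citet{Tai} with a particular dependence on the control. We always assume the following.
\begin{description}
\item[(A.1)] $0<u_-<u_+<\infty$, $c\in C^2(\U)$ with $c''>0$, and $r>0$.
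\item[(A.2)] $b_0,b_1,\sigma,h$ are continuous, and Lipschitz in their last two variables uniformly in $t$. The functions $g,\psi,\phi,\varphi,\chi$ are Lipschitz.
\item[(A.3)] $b_0,b_1,\sigma$ are bounded and $\inf\sigma>0$.
\end{description}
A weak solution of \eqref{state} is an adapted solution on some filtered probability space, on which $w$ and $\alpha$ are independent and are a Brownian motion and a Markov chain relative to the filtration.

\begin{defn}\label{mpe}
A Borel map $u:[0,T]\times\R^n\times\St^n\to\U^n$ is a \emph{Markov perfect equilibrium} with value $v=(v^1,\dots,v^n)$ if the following hold for every starting point $(t,x,\alpha)$ and every $i$.
\begin{enumerate}
\item[(i)] There is a weak solution in which all agents use the feedback $u$. Every such solution has $\mathcal J^i=v^i(t,x,\alpha)$.
\item[(ii)] Every weak solution in which the agents $j\ne i$ use $u^j$, and agent $i$ uses any progressively measurable $\U$-valued control, has $\mathcal J^i\ge v^i(t,x,\alpha)$.
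\end{enumerate}
\end{defn}
The requirements concern all weak solutions, so no selection among them is involved.

\subsection{The mean-field type problem}

When we let $n\to\infty$, the game starts at time $0$. All chains then start from a fixed $i_0\in\St$, and the initial states are i.i.d.\ and square integrable. The cooperative limiting problem concerns a single scalar state with the same initial data.

\begin{prob}\label{mfc}
Minimize
\[
J(u)=\E\Big[\int_0^T\big(h(t,\hat x_t,\E\varphi(\hat x_t))+c(u_t)\big)r(\alpha_t)\,dt+g(\hat x_T,\E\chi(\hat x_T))r(\alpha_T)\Big]
\]
over progressively measurable $\U$-valued controls, where
\begin{equation}\label{mkv}
d\hat x_t=(b_0+u_tb_1)(t,\hat x_t,\E\psi(\hat x_t))\,r(\alpha_t)\,dt+\sqrt{2u_t}\,\sigma(t,\hat x_t,\E\phi(\hat x_t))\,r(\alpha_t)\,dw_t .
\end{equation}
\end{prob}

\subsection{The Nash system}

For $\alpha\in\St^n$ put $c_j=r(\alpha^j)c$ and
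\[
H_j(z)=\min_{u\in\U}\{c_j(u)+zu\},\qquad \beta_j(z)=\operatorname*{argmin}_{u\in\U}\{c_j(u)+zu\}.
\]
The space-time generator of $(x_t,\alpha_t)$ is $\cA+\sum_ju^j\cB_j$, where
\begin{align*}
\cA&=\partial_t+\sum_jr(\alpha^j)b_0(t,x^j,\bar\psi(x))\partial_j+\mathcal Q,\\
\cB_j&=s_j\partial_{jj}+r(\alpha^j)b_1(t,x^j,\bar\psi(x))\partial_j,\qquad s_j=r(\alpha^j)^2\sigma(t,x^j,\bar\phi(x))^2 .
\end{align*}
For $v:[0,T]\times\R^n\times\St^n\to\R^n$ define
\[
\lambda_i[v]=-\cA v^i-h_i,\qquad Z_{ij}[v]=\cB_jv^i,\qquad h_i=r(\alpha^i)h(t,x^i,\bar\varphi(x)).
\]
The entry $Z_{ij}$ is the marginal effect of the action of agent $j$ on the future cost of agent $i$. With $\lambda=\lambda[v]$ and $Z=Z[v]$, the Nash system is
\begin{gather}
\lambda_i=c_i(u^i)+(Zu)_i,\qquad u^i=\beta_i(Z_{ii}),\qquad i=1,\dots,n,\label{nash}\\
v^i(T,x,\alpha)=r(\alpha^i)g(x^i,\bar\chi(x)).\label{term}
\end{gather}
A \emph{strong solution} is a continuous function of at most linear growth which satisfies \eqref{term}, has generalized derivatives $\partial_tv,Dv,D^2v$ in $L^p$ on bounded sets for all $p<\infty$, and satisfies \eqref{nash} almost everywhere.

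\begin{pro}\label{verif}
If $v$ is a strong solution, then any $\U^n$-valued Borel version of $u^i=\beta_i(Z_{ii}[v])$ is a Markov perfect equilibrium with value $v$.
\end{pro}

\begin{proof}
We use the following estimate of \citet[Section 2.2]{Kr}. Let $x_s$ be an It\^o process in $\R^n$ with bounded drift and bounded, uniformly nondegenerate diffusion matrix, and let $\tau$ be its exit time from a ball. Then $\E\int_t^{\tau\wedge T}|F(s,x_s)|\,ds\le C\|F\|_{L^{n+1}}$ for every Borel $F$.

This applies to \eqref{state} under every control. It gives weak solutions for every Borel feedback, by mollification and tightness, and it gives It\^o's formula for strong solutions, by mollification of $v$ \citep[Sections 2.6 and 2.10]{Kr}. In both arguments one mollifies in $(t,x)$ for each of the finitely many $\alpha$. The estimate also shows that the state spends no time in Lebesgue null sets.

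Suppose the agents $j\ne i$ use $u^j$ and agent $i$ uses $a\in\U$. By \eqref{nash},
\[
\Big(\cA+a\cB_i+\sum_{j\neq i}u^j\cB_j\Big)v^i+h_i+c_i(a)=c_i(a)+Z_{ii}a-H_i(Z_{ii})\ge0,
\]
with equality for $a=u^i$. Apply It\^o's formula up to $\tau\wedge T$ and let the ball increase to $\R^n$. The coefficients are bounded and $v,h$ have linear growth, so (i) and (ii) follow by dominated convergence.
\end{proof}

\section{An h-principle for the Nash system}\label{sec3}

In this section we give sufficient conditions and necessary conditions for a smooth function to be a limit of strong solutions. Let $\Gamma_j\subset\R^2$ be the convex hull of the graph of $c_j$. A point is \emph{$\delta$-interior} to $\Gamma_j$ if the closed disc of radius $\delta$ around it lies in $\Gamma_j$.

\begin{defn}\label{adm}
Given $\alpha$, a pair $(\lambda,M)\in\R^n\times\R^{n\times n}$ is \emph{$(\delta,L)$-admissible} if it satisfies the following conditions.
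\begin{description}
\item[(S.1)] Mean-field scaling: $|M_{ii}|\le L$, and $|M_{ij}|\le L/n$ for $j\ne i$.
\item[(S.2)] Feasibility: $\lambda=Ma+\gamma$, where each $(a_j,\gamma_j)$ is $\delta$-interior to $\Gamma_j$.
\item[(S.3)] Individual rationality: $\lambda_i\le H_i(M_{ii})+\sum_{j\ne i}\max_{u\in\U}M_{ij}u-\delta$ for each $i$.
\end{description}
\end{defn}
Consider the one-shot game with costs $c_i(u^i)+(Mu)_i$. For $\delta=0$, (S.2) says that $\lambda$ is the cost vector of some randomized profile in this game. Condition (S.3) says that no agent pays more than its minmax cost.

\begin{thm}\label{thm1}
Assume (A.1)--(A.3). Let $\bar v:[0,T]\times\R^n\times\St^n\to\R^n$ be of class $C^{1,2}$, have at most linear growth and satisfy \eqref{term}.
\begin{enumerate}
\item[(a)] For all $\delta,L>0$ there is $n_0=n_0(\delta,L,c,r,\U)$ with the following property. Suppose that $n\ge n_0$ and that $(\lambda[\bar v],Z[\bar v])$ is $(\delta,L)$-admissible at every point. Then for every $\varepsilon>0$ the Nash system has a strong solution $v$ with
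\[
\sup\big(|v-\bar v|+|\partial_t(v-\bar v)|+|D(v-\bar v)|\big)\le\varepsilon,
\]
and with $\partial_{jj}(v-\bar v)$ bounded for all $j$. It is the value of a Markov perfect equilibrium.
\item[(b)] Let $n$ be arbitrary. If $\bar v$ is a locally uniform limit of strong solutions, then $(\lambda[\bar v],Z[\bar v])$ satisfies (S.2) and (S.3) with $\delta=0$ at every point.
\end{enumerate}
\end{thm}

\begin{rem}\label{many}
The threshold $n_0$ does not depend on $\varepsilon$ or $T$. Under the hypothesis of (a), the functions $\bar v^i+s(T-t)$ with $|s|\le\delta/2$ give $(\delta/2,L)$-admissible pairs. Hence there are infinitely many strong solutions when $n\ge n_0(\delta/2,L,c,r,\U)$.
\end{rem}

We prove (a) in a slightly stronger form, with an additional row indexed by $0$. This row belongs to no agent; in Section~\ref{sec4} it keeps track of the controls. Let
\[
\X=\R^{n+1}\times\R^{(n+1)\times n},
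\]
with rows $0,\dots,n$ and columns $1,\dots,n$. A point $(\lambda,M)\in\X$ is called admissible if its rows $1,\dots,n$ are $(\delta,L)$-admissible, $|M_{0j}|\le L/n$, and $\lambda_0=(Ma)_0$ for a vector $a$ as in (S.2). For $(\lambda,Z)\in\X$ put $u^j=\beta_j(Z_{jj})$ and
\[
\err(\lambda,Z)=\sum_{i=1}^n\big|\lambda_i-c_i(u^i)-(Zu)_i\big|+\big(|\lambda_0-(Zu)_0|-\delta\big)^+ .
\]
For each $\alpha$ this is a continuous function on $\X$.

\begin{pro}\label{main}
For all $\delta,L>0$ there is $n_0=n_0(\delta,L,c,r,\U)$ with the following property. Let $n\ge n_0$ and $\varepsilon>0$. Let $(\lambda,M):[0,T]\times\R^n\times\St^n\to\X$ be continuous with admissible values. Then there is a $C^1$ function $f=(f^0,\dots,f^n)$, vanishing at $t=T$, such that $|f|+|\partial_tf|+|Df|\le\varepsilon$, each $\partial_{jj}f$ is bounded, $D^2f$ is in $L^p$ on bounded sets for all $p<\infty$, and
\[
\err\big(\lambda-\cA f,\;M+(\cB_jf^i)_{ij}\big)=0\quad\text{a.e.}
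\]
\end{pro}
The proof occupies Appendices 1 and 2.

\begin{proof}[Proof of Theorem~\ref{thm1}]
For (a), apply Proposition~\ref{main} to $(\lambda[\bar v],Z[\bar v])$ with row $0$ equal to zero. Set $v^i=\bar v^i+f^i$ and use Proposition~\ref{verif}.

For (b), let $v_m\to\bar v$ be strong solutions, write $(\lambda,M)=(\lambda[\bar v],Z[\bar v])$, and fix $(t,x,\alpha)$ with $t<T$. Start the equilibrium of $v_m$ at this point. For small $\rho>0$, let $\tau$ be the first time at which the chain jumps, the state is at distance $\rho$ from $x$, or the time reaches $t+\rho$. It\^o's formula for $\bar v^i-v^i_m$ gives
\begin{equation}\label{avg}
\E\int_t^\tau\big[c_i(u^i)+(Mu)_i-\lambda_i\big]\,ds\longrightarrow0\qquad(m\to\infty).
\end{equation}
The coefficients are bounded, so $\E(\tau-t)$ has a positive lower bound independent of $m$. Divide by $\E(\tau-t)$, let $m\to\infty$ and then $\rho\to0$. Averages of $(u^j,c_j(u^j))$ lie in the compact set $\Gamma_j$, so we obtain (S.2) with $\delta=0$.

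Next let agent $i$ deviate to the constant control $\beta_i(M_{ii}(t,x,\alpha))$. The expression in \eqref{avg} for this $i$ then has nonnegative lower limit. The same passage to the limit gives (S.3) with $\delta=0$. The case $t=T$ follows by continuity.
\end{proof}

\section{Exact Nash equilibrium and the mean-field type optimum}\label{sec4}

In this section we approximate a given decentralized feedback by exact equilibria. Let $\hat u:[0,T]\times\R\times\St\to\U$ be continuous and uniformly Lipschitz in the state. We have in mind an optimal feedback for Problem~\ref{mfc}, but optimality is not needed. Put $\hat u^j=\hat u(t,x^j,\alpha^j)$. Let $\hat v^i_n(t,x,\alpha)$ be the cost of agent $i$ when all $n$ agents use $\hat u$, and put $M=Z[\hat v_n]$. We assume that there are $L,\delta_0>0$ such that the following hold for all large $n$.
\begin{description}
\item[(A.4)] $\hat u$ takes values in a compact subinterval of $(u_-,u_+)$. The function $\hat v_n$ is of class $C^{1,2}$, and $M$ satisfies (S.1) everywhere.
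\item[(A.5)] At every point and for every $i$,
\[
c_i(\hat u^i)+M_{ii}\hat u^i-H_i(M_{ii})+\delta_0\le\sum_{j\ne i}\max_{u\in\U}M_{ij}(u-\hat u^j).
\]
\end{description}
Condition (A.5) is the deterrence inequality. It asks that the rate at which an agent can gain by deviating be smaller than the rate at which the others can harm it.

\begin{thm}\label{thm2}
Assume (A.1)--(A.5). For all large $n$ there is a strong solution $v_n$ of the Nash system, with Markov perfect equilibrium $u_n$, such that $\sup|v_n-\hat v_n|_\infty\to0$ and the following holds. Take any weak solution of \eqref{state} under $u_n$. Let $\hat x^i$ solve \eqref{mkv} under the feedback $\hat u$ with data $(x_0^i,w^i,\alpha^i)$. Then $\max_i|\mathcal J^i-J(\hat u)|\to0$ and
\[
\frac1n\sum_{i=1}^n\E\Big[\sup_{t\le T}|x^i_t-\hat x^i_t|^2+\int_0^T|u^i_n(t,x_t,\alpha_t)-\hat u(t,\hat x^i_t,\alpha^i_t)|^2dt\Big]\longrightarrow0 .
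\]
\end{thm}

\begin{proof}
By the Markov property and It\^o's formula, $\lambda_i[\hat v_n]=c_i(\hat u^i)+(M\hat u)_i$. Fix a small $\varepsilon\in(0,\delta_0/2)$ and set $\bar v^i=\hat v^i_n+\varepsilon(T-t)$. Then $Z[\bar v]=M$, and $\lambda[\bar v]=M\hat u+\gamma$ with $\gamma_i=c_i(\hat u^i)+\varepsilon$. By strict convexity, (A.4) and (A.5), this pair is $(\delta,L)$-admissible for some $\delta\in(0,\varepsilon]$ independent of $n$. Add the row
\[
M_{0j}=-\frac1n\Big(c_j'(\hat u^j)+\sum_{i=1}^nM_{ij}\Big),\qquad\lambda_0=(M\hat u)_0,
\]
and increase $L$ so that $|M_{0j}|\le L/n$. For large $n$, Proposition~\ref{main} gives $f$, and $v^i=\bar v^i+f^i$ is a strong solution. Let $u$ be its feedback and $\mathcal L=\cA+\sum_ju^j\cB_j$. The equation $\err=0$ reads
\[
\mathcal Lf^i=\varepsilon-\big[c_i(u^i)-c_i(\hat u^i)+(M(u-\hat u))_i\big]\quad(i\ge1),\qquad
\big|\mathcal Lf^0+(M(u-\hat u))_0\big|\le\delta .
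\]
Average the first equations over $i$ and add the last relation. The terms containing $M_{ij}$, $i\geq1$, cancel, and
\[
\frac1n\sum_j\big[c_j(u^j)-c_j(\hat u^j)-c_j'(\hat u^j)(u^j-\hat u^j)\big]\le2\varepsilon-\mathcal L\Big(f^0+\frac1n\sum_{i=1}^nf^i\Big).
\]
It\^o's formula and the uniform convexity of $c$ give, along every weak solution,
\begin{equation}\label{ctrl}
\frac1n\sum_j\E\int_0^T|u^j(t,x_t,\alpha_t)-\hat u(t,x^j_t,\alpha^j_t)|^2dt\le C\varepsilon ,
\end{equation}
where $C$ does not depend on $n$ or $\varepsilon$.

Let $\Delta(t)=\frac1n\sum_i\E\sup_{s\le t}|x^i_s-\hat x^i_s|^2$. The coefficients of \eqref{state} are Lipschitz in the state, the empirical average and the control. The $\hat x^i$ are i.i.d., so $\E|\bar\psi(\hat x_t)-\E\psi(\hat x^1_t)|^2\le C/n$, and likewise for $\phi$. Doob's inequality and \eqref{ctrl} therefore give
\[
\Delta(t)\le C\int_0^t\Delta(s)\,ds+C(\varepsilon+1/n).
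\]
Hence $\Delta(T)\le C(\varepsilon+1/n)$. With \eqref{ctrl} and the Lipschitz property of $\hat u$, this bounds the sum in the theorem by $C(\varepsilon+1/n)$.

The same estimate holds with $\varepsilon=0$ for the symmetric system in which all agents use $\hat u$. It gives $\E\hat v^i_n(0,x_0,\alpha_0)\to J(\hat u)$. Finally, $\mathcal J^i=\E v^i(0,x_0,\alpha_0)$ and $|v^i-\hat v^i_n|\le(1+T)\varepsilon$. Let $\varepsilon=\varepsilon_n$ tend to zero slowly enough that Proposition~\ref{main} applies.
\end{proof}

\begin{rem}
For fixed $n$, Theorem~\ref{thm1}(b) shows that (A.5) with $\delta_0=0$ is necessary for a smooth $\hat v_n$ to be a locally uniform limit of strong solutions. The inequality does not require strong coupling. Suppose that $\hat u^i=\beta_i(M_{ii}+O(\kappa))$, that $\sum_{j\neq i}|M_{ij}|\ge\kappa/C$, and that $\hat u$ stays at a fixed distance from $u_\pm$. Then the gain from deviating is $O(\kappa^2)$, while the right side of (A.5) is at least a multiple of $\kappa$.
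\end{rem}

We now give an example. Let $\kappa>0$ and $0<\eta<1$. With controls $\nu^i_t\in[-1,1]$, consider
\begin{equation}\label{ex}
\begin{gathered}
dx^i_t=\nu^i_t\,r(\alpha^i_t)\,dt+\sqrt{1+\eta\nu^i_t}\;r(\alpha^i_t)\,dw^i_t,\\
\mathcal J^i=\E\Big[\int_0^T\tfrac12(\nu^i_t)^2r(\alpha^i_t)\,dt+\kappa\,r(\alpha^i_T)\frac1n\sum_jx^j_T\Big].
\end{gathered}
\end{equation}
This has the form \eqref{state} with $u=1+\eta\nu$, $b_1=-b_0=1/\eta$ and $\sigma=1/\sqrt2$. Let $r_-$ and $r_+$ be the minimum and maximum of $r$. Put $\rho(t,a)=\E[r(\alpha^1_T)\mid\alpha^1_t=a]$ and $\rho_0=\rho(0,i_0)$.

\begin{cor}\label{cor}
In \eqref{ex}, assume $\kappa r_+^3<r_-^2$. For all $T>0$ and $\eta\in(0,1)$ the following hold.
\begin{enumerate}
\item[(a)] The unique mean-field equilibrium control is $\nu=0$. The unique optimal control of Problem~\ref{mfc} is $\nu=-\kappa\rho_0$.
\item[(b)] The Nash system has a classical solution with controls $\nu^i=-\kappa\rho(t,\alpha^i)/n$. For large $n$ it has infinitely many strong solutions.
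\item[(c)] The conclusion of Theorem~\ref{thm2} holds for every constant control $\nu=\vartheta\in(-1,1)$ with $r_+\vartheta^2<2\kappa r_-^2(1-\vartheta)$. In particular, it holds for the optimal control of Problem~\ref{mfc}.
\end{enumerate}
\end{cor}

\begin{proof}
Against a frozen flow of laws, an agent can affect only its running cost, so its best response is $0$. In Problem~\ref{mfc},
\[
J=\kappa\rho_0\E\hat x_0+\E\int_0^Tr(\alpha_t)\big(\tfrac12\nu_t^2+\kappa\rho_0\nu_t\big)dt,
\]
and $\kappa\rho_0<1$. This proves (a).

Consider functions $v^i=\kappa\rho(t,\alpha^i)\frac1n\sum_jx^j+k^i(t,\alpha)$. They satisfy
\[
Z_{ij}[v]=\kappa\rho(t,\alpha^i)r(\alpha^j)/(\eta n).
\]
For such functions \eqref{nash} reduces to a linear system of ordinary differential equations for $k$, which gives the classical solution. The cost $\hat v_n$ of the constant control $\vartheta$ has the same form, so (A.4) holds. In (A.5), the gain from deviating is at most $r_+\vartheta^2/2+O(1/n)$. The right side is at least $\kappa r_-^2(1-\vartheta)(1-1/n)$. This proves (c), since $r_+\kappa^2\rho_0^2<\kappa r_-^2$. Remark~\ref{many}, applied to the function $\bar v$ in the proof of Theorem~\ref{thm2}, completes (b).
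\end{proof}

If all agents simply use $\nu=-\kappa\rho_0$, one of them saves at least $\frac12\kappa^2\rho_0^2r_-T-O(1/n)$ by switching to $\nu=0$. So the optimal feedback itself is not an approximate Nash equilibrium, although it is a limit of exact ones.

\section{Concluding remarks}\label{sec5}

For large populations with mean-field scaling, our necessary and sufficient conditions for a smooth function to be a limit of strong solutions differ only by a uniform margin. The construction treats the agents asymmetrically and uses the states of all agents. Its bounds on second derivatives depend on $n$. We make no claim about uniqueness or convergence among classical solutions. We also do not know whether the conclusion about trajectories in Theorem~\ref{thm2} survives when (A.5) holds only near the limiting flow of laws, or whether the equilibria can be chosen continuous.

\section*{Appendix 1: construction of laminates}

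Throughout this appendix $\alpha$, $\delta$ and $L$ are fixed. Constants depend only on $\delta,L,c,r,\U$.

A segment in $\X$ is a \emph{wave segment} if its direction is $(0,pq^*)$ with $p\in\R^{n+1}$ and $q\in[0,\infty)^n$. A \emph{laminate} is a probability measure obtained from a Dirac mass by finitely many splittings. Each splitting replaces an atom by the two ends of a wave segment through it, keeping its mass and barycenter. For fixed $q$, every finitely supported probability measure on $\{(\lambda,Z+pq^*):p\in\R^{n+1}\}$ is a laminate.

A set is \emph{lamination convex} if it contains every wave segment whose ends it contains. The \emph{hull} of a set is obtained by adding such segments repeatedly. It consists of the barycenters of the laminates with atoms in the set. The hull of a bounded set is bounded. The hull of an open set is open, because laminates can be translated.

Call a set $V\subset\X$ \emph{flexible} if it is bounded, open and lamination convex, and each of its points is the barycenter of laminates with atoms in $V$ and arbitrarily small mean of $\err$. The hull of a finite union of flexible sets is flexible. The aim of this appendix is the following lemma.

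\begin{lem}\label{flex}
For $n\ge n_0(\delta,L,c,r,\U)$, there is a flexible set containing all admissible points.
\end{lem}

We say that $(a,\gamma)\in\U^n\times\R^{n+1}$ \emph{represents} $(\lambda,Z)$ if $\lambda=Za+\gamma$. Suppose that such a representation is a convex combination $\sum_m\pi_m(a^m,\gamma^m)$, and let $q\in[0,\infty)^n\setminus\{0\}$. Put
\begin{equation}\label{split}
Z^m=Z+p^mq^*,\qquad p^m=-\frac{Z(a^m-a)+\gamma^m-\gamma}{q\cdot a^m}.
\end{equation}
Then $(a^m,\gamma^m)$ represents $(\lambda,Z^m)$. With the weights $\pi_m(q\cdot a^m)/(q\cdot a)$, these points form a laminate with barycenter $(\lambda,Z)$.

\subsection*{Prepared points}

Let $z_*=\max r\cdot\max|c'|$ and assume $n>z_*$. Then $\beta_j(z)=u_+$ for $z\le-z_*$, and $\beta_j(z)=u_-$ for $z\ge z_*$. Define
\[
\tau_j(z)=\big(\beta_j(z),\,c_j(\beta_j(z)),\,H_j(z)\big),\qquad D_j=\operatorname{conv}\{\tau_j(z):|z|\le n\}\subset\R^3 .
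\]
Let $y_*=\max_j\max_{|z|\le n}|H_j(z)|$, so that $y_*=O(n)$.

Choose two agents $k\neq l$, called the \emph{pair}, and a set $I$ containing at most one further agent. The remaining agents form the set $F$ of \emph{followers}. In a representation, the pair is \emph{in position} $\theta\in[0,1]$ if
\[
(a_j,\gamma_j)=\theta\big(u_+,c_j(u_+)\big)+(1-\theta)\big(u_-,c_j(u_-)\big),\qquad j=k,l.
\]
The derivative of $Za+\gamma$ with respect to $\theta$ is
\[
d=\ell(Z_k+Z_l)+\sum_{j=k,l}\big(c_j(u_+)-c_j(u_-)\big)e_j .
\]
The \emph{triple} of a follower $j$ is $(a_j,\gamma_j,y_j)$, where $y_j=\gamma_j+a_jZ_{jj}$. A point $(\lambda,Z)$ is \emph{prepared}, with parameters $(k,l,I,R_0)$, if it has a representation with the following properties.
\begin{description}
\item[(P.1)] The pair is in some position $\theta$, and $|\gamma_0|<\delta$. For $i\in I$, $a_i=\beta_i(Z_{ii})$ and $\gamma_i=c_i(a_i)$. The triple of each follower $j$ lies in the interior of $D_j$.
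\item[(P.2)] $d_j>8u_+(|Z_{jj}|+z_*)$ for $j=k,l$, and $|d_j|>8ny_*$ for $j\in F$.
\item[(P.3)] $\big|\theta+\sum_{j\in F}y_j/d_j-\frac12\big|<\frac18$.
\item[(P.4)] The vectors $d$, $e_0$ and $Z_j,e_j$ $(j\in F)$ span $\R^{n+1}$.
\item[(P.5)] The vectors $\lambda$, $Z_j$ $(j\notin F)$ and $a_jZ_j+\gamma_je_j-(y_j/d_j)d$ $(j\in F)$ have norm less than $R_0$.
\end{description}
Whenever the triples lie in the sets $D_j$, (P.2) and (P.3) force $\frac14<\theta<\frac34$.

\begin{lem}\label{prep}
Every prepared point lies in a flexible set.
\end{lem}

\begin{proof}
Let $P$ be the set of prepared points with the given parameters. It is bounded by (P.5), since $a_j\ge u_-$ and $|y_j/d_j|<1$. By (P.4), $Za+\gamma$ is a surjective affine function of $\theta$, $\gamma_0$ and $(a_j,\gamma_j)_{j\in F}$. Hence nearby points have nearby representations which satisfy the equalities in (P.1). The remaining conditions are open, so $P$ is open.

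\emph{Step 1: moving a follower.} Let $j\in F$, and write its triple as a convex combination of points $(a_j^m,\gamma_j^m,y_j^m)\in D_j$. In the $m$th branch, give agent $j$ the values $(a_j^m,\gamma_j^m)$ and put the pair in position
\[
\theta^m=\theta-(y_j^m-y_j)/d_j .
\]
Leave the rest of the representation unchanged. The expression in (P.3) is unchanged, so $\theta^m\in(\frac14,\frac34)$. Apply \eqref{split} with $q=e_j$. Only column $j$ changes, and
\[
a_j^mZ_j^m=a_jZ_j-(\gamma_j^m-\gamma_j)e_j+\frac{y_j^m-y_j}{d_j}\,d .
\]
The $j$th entry of this identity says that the new triple of $j$ is $(a_j^m,\gamma_j^m,y_j^m)$. The other triples do not change. Neither do $d$, the span in (P.4) or the vectors in (P.5). Thus (P.2)--(P.5) are preserved.

\emph{Step 2: bringing the followers near best responses.} Start from a point of $P$. The triple of a follower $j$ lies in the interior of the convex hull of finitely many points $\tau_j(z)$ with $|z|<n$. For each of these $z$, the plane $\{y=\gamma+za\}$ contains $\tau_j(z)$ and strictly separates $\tau_j(n)$ from $\tau_j(-n)$. It therefore contains an interior point $\tau_j(z)+\nu_j(z)$ of $D_j$. For small $s>0$, the triple is a convex combination of the interior points $\tau_j(z)+s^2\nu_j(z)$.

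Apply Step 1 with these points to each follower in turn. We obtain a laminate with atoms in $P$, at each of which every follower has the triple $\tau_j(Z_{jj})+s^2\nu_j(Z_{jj})$. The atoms are indexed by a finite set independent of $s$. As $s\to0$, they and their representations converge to limits which satisfy (P.2)--(P.5).

\emph{Step 3: the coordination game.} Let $X$ be one of these atoms, with the pair in position $\theta$. Its representation is a convex combination of the following three, in which $\gamma_0$ and the agent in $I$ are unchanged.
\begin{center}
\begin{tabular}{ccl}
weight & position & $(a_j,\gamma_j)$, $j\in F$: first two entries of\\\hline
$(1-s)\theta$ & $1$ & $\tau_j(Z_{jj})$\\
$(1-s)(1-\theta)$ & $0$ & $\tau_j(Z_{jj})$\\
$s$ & $\theta$ & $\tau_j(Z_{jj})+s\nu_j(Z_{jj})$
\end{tabular}
\end{center}
Apply \eqref{split} with $q=e_k+e_l$, and call the resulting points $X^+,X^-,X'$. Only columns $k$ and $l$ change. Up to errors which vanish with $s$, the three vectors $p^m$ are
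\[
-\frac{(1-\theta)d}{2u_+},\qquad\frac{\theta d}{2u_-},\qquad0 .
\]
By (P.2), for small $s$ the two diagonal entries of the pair are below $-z_*$ at $X^+$ and above $z_*$ at $X^-$. At both points every agent therefore has $a_j=\beta_j(Z_{jj})$ and $\gamma_j=c_j(a_j)$. Hence $\err(X^\pm)=0$. The point $X'$ satisfies (P.1) by construction, and (P.2)--(P.5) for small $s$ by continuity. So $X'\in P$, and its weight is $s$.

\emph{Step 4: an open set.} Fix a sign $\pm$ and a number $\gamma_0\in(-\delta,\delta)$. For any $X=(\lambda,Z)\in\X$, let $a_k=a_l=u_\pm$, let $a_j=\beta_j(Z_{jj})$ for the other agents, and let $\gamma_j=c_j(a_j)$ for $j\ge1$. With $q=e_k+e_l$, put
\[
G(X)=\Big(\lambda,\;Z+\frac{\lambda-Za-\gamma}{q\cdot a}\,q^*\Big).
\]
For $0\le t<1$, the map $X\mapsto(1-t)X+tG(X)$ leaves $(a,\gamma)$ unchanged and multiplies $\lambda-Za-\gamma$ by $1-t$. It is a homeomorphism of $\X$; its inverse is the same map with parameter $-t/(1-t)$.

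Consider the open set of those $X\in P$ for which the two diagonal entries of the pair at $G(X)$ are below $-z_*$ (for the sign $+$) or above $z_*$ (for the sign $-$). On this set $\err(G(X))=0$. Let $O$ be the union of $P$ and the images of these sets under the above homeomorphisms, over both signs, all $\gamma_0$ and all $t\in[0,1)$. Then $O$ is bounded and open. Let $V$ be its hull.

The points $X^\pm$ of Step 3 have the form $G(X)$. Contract the three-point laminate of Step 3 towards $X$ by a factor $t<1$. Its atoms then lie in $V$, and its mean error is small when $s$ and $1-t$ are small. Thus every point of $P$ has the laminates required for flexibility. Any other point $(1-t)X+tG(X)$ of $O$ splits into $X\in P$ and a point of $O$ arbitrarily close to $G(X)$, so it has them too. Every point of $V$ is the barycenter of a laminate with atoms in $O$. Hence $V$ is flexible.
\end{proof}

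\subsection*{A balancing game}

Prepared points have large off-diagonal entries, whereas admissible points have entries of order $1/n$. The next lemma creates large entries on every branch of a laminate.

\begin{lem}\label{grow}
Let $0<\eta\le1$. There are $\kappa>0$, $N_0$ and a rule which chooses $\xi_m\in\R^2$ as a function of signs $\epsilon_1,\dots,\epsilon_{m-1}\in\{\pm1\}$, with the following property. For every $N\ge N_0$ and all signs,
\[
e^{\kappa N}\le\max_{m\le N}|\xi_m|\le2^N,\qquad\text{and}\qquad
\Big|\sum_{m=1}^N(1+t_m)\epsilon_m\xi_m\Big|\le1\quad\text{for some } t_m\in[-\eta,\eta].
\]
\end{lem}

\begin{proof}
Let $Q_0$ be the closed unit disc and $Q_m=Q_{m-1}+\epsilon_m\xi_m+\eta[-\xi_m,\xi_m]$. The last assertion says that $0\in Q_N$. We construct solid ellipses $E_m\subset Q_m$ such that $0$ lies in the concentric copy of $E_m$ of half the size. Take $E_0=Q_0$ and put $s=\eta/10$.

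Given $E_{m-1}$, use linear coordinates in which it is a unit disc. Its center $o$ satisfies $|o|\le\frac12$. In these coordinates, choose $\xi_m$ of length $s$ orthogonal to $o$. Let $E'$ be the ellipse with center $o+\epsilon_m\xi_m$ and semi-axes $\sqrt{1+2\eta s}$ along $\xi_m$ and $1$ across it. Then $E'\subset Q_m$, as one sees by comparing support functions:
\[
\sqrt{1+2\eta s\cos^2\omega}\le1+\eta s|\cos\omega| .
\]
The gauge $\rho$ of the origin with respect to $E'$ and its center satisfies $\rho\le\sqrt{1/4+s^2}\le\frac12+s^2$.

If $\rho\le\frac12$, take $E_m=E'$. Otherwise, contract $E'$ by the ratio $2(1-\rho)\ge1-2s^2$ towards its boundary point on the ray from the center through $0$. The origin then has gauge $\frac12$, and we take the result as $E_m$. In both cases the squared area is multiplied by at least
\[
(1+2\eta s)(1-2s^2)^4\ge(1+\eta^2/5)(1-2\eta^2/25)>1 .
\]
Thus the area of $Q_N$ grows exponentially. In the original coordinates, $Q_N$ lies in a disc of radius $1+\sum_{m\le N}|\xi_m|$, which gives the lower bound. Finally $o\pm\xi_m\in Q_{m-1}$, so $|\xi_m|\le1+\sum_{j<m}|\xi_j|$. This gives the upper bound.
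\end{proof}

\subsection*{From admissible points to prepared points}

\begin{lem}\label{reach}
For $n\ge n_0(\delta,L,c,r,\U)$, every admissible point $(\lambda,M)$ is the barycenter of a laminate whose atoms are prepared.
\end{lem}

\begin{proof}
A \emph{move} replaces $Z$ by $Z\pm pq^*$ with equal weights. Starting from $Z=M$, we describe finitely many moves, each depending on the earlier signs, and show that every sequence of signs ends at a prepared point. All estimates are uniform in the signs and in $(\lambda,M)$. Errors are measured in $|\cdot|_\infty$. Write $Y=Z-M$.

Along the way we update a tentative representation $(a,\gamma)$. Initially it is the one in (S.2), with $\gamma_0=0$. We keep the \emph{residual} $\lambda-Za-\gamma$ of size $o(1)$ and remove it at the end. To \emph{shift} agent $j$ by $t$ means to add $t$ to $a_j$ and $-M_{jj}t$ to $\gamma_j$. By the bounds on $M$, this adds $tY_j+O(|t|/n)$ to $Za+\gamma$.

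Divide the agents into two halves $G_1,G_2$. Reserve a \emph{pool} consisting of $\lfloor\sqrt n\rfloor$ agents from each half.

\emph{Charging.} Let $p,p'\in\R^{n+1}$ have maximum norm at most $1$, and let $n\le R\le n^C$. Choose $\eta\in(0,1]$ with $\eta u_+(1+L)\le\delta/4$, and choose $N=O(\log n)$ with $e^{\kappa N}\ge2nu_+R$ in Lemma~\ref{grow}. Take unused pool agents $j_1,\dots,j_N$ at which $p$ and $p'$ vanish; we call them \emph{helpers}. For $m=1,\dots,N$, make the move which adds
\[
\epsilon_m\,\frac{\xi_{m,1}\,p+\xi_{m,2}\,p'}{n\,a_{j_m}}
\]
to column $j_m$. Afterwards shift each $j_m$ by $t_ma_{j_m}$.

By Lemma~\ref{grow}, the residual changes by $O(n^{-1}\log n)$. No diagonal entry changes, all columns remain polynomially bounded in $n$, and each helper stays $\frac34\delta$-interior. Some helper $j$ now has
\[
Y_j=\rho p+\rho'p',\qquad\max(|\rho|,|\rho'|)\ge R .
\]
We call this column a \emph{battery} and $j$ its \emph{holder}. By shifting the holder we can add any multiple of size $O(1/n)$ of the battery to $Za+\gamma$, with error $o(1)$. We shall charge a bounded number of times and use each battery a bounded number of times. So the pool is never exhausted, and all helpers stay $\frac12\delta$-interior under these shifts.

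\emph{Step 1: reaching all agents but one.} Say that a battery \emph{reaches} an agent if the corresponding entry has modulus at least $n^5$. For $m=1,2$, charge with
\[
p=\sum_{j\in G_m}e_j,\qquad p'=\sum_{j\in G_m}\frac jn\,e_j,\qquad R=4n^7,
\]
using helpers from the other half. The entries of the battery on $G_m$ are $\rho+\rho'j/n$. If two of them had modulus below $n^6$, we would have $|\rho'|<2n^7$ and $|\rho|<3n^7$, which is impossible. So there is $i_m\in G_m$ such that all other entries on $G_m$ have modulus at least $n^6$.

Charge once more, with $p=e_{i_1}$, $p'=e_{i_2}$ and $R=n^6$. There is now an agent $i\in\{i_1,i_2\}$ such that every other agent has an entry of modulus at least $n^6$ in one of the three batteries.

Suppose that $i$ holds one of them, say $B$. Choose an unused pool agent $j$ with $B_j=0$ and make the move $\pm n^{-1}Be_j^*$. Restore the residual by shifting $i$, and use the new column in place of $B$. In all cases we have three batteries, not held by $i$, which together reach every agent other than $i$. From now on $i$ is not used as a helper.

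\emph{Step 2: the exceptional agent.} This is the only step which uses (S.3). Call the agents outside the pool and different from $i$ \emph{punishers}. Their columns and their values $(a_j,\gamma_j)$ have not changed. Let $u_j^\circ$ maximize $M_{ij}u$ over $\U$. Let $\hat a^i\in\R^n$ have entries $u_j^\circ-a_j$ at the punishers and $0$ elsewhere. Put
\[
\Pi=(M\hat a^i)_i\le L\ell,\qquad \Theta=\gamma_i+M_{ii}a_i-H_i(M_{ii})\ge0 .
\]
Shifts have not changed $\Theta$. The pool contributes $O(n^{-1/2})$ to $\sum_{j\ne i}M_{ij}(u_j^\circ-a_j)$, so (S.3) gives $\Theta\le\Pi-\delta/2$. Hence $\Pi\ge\delta/2$, and $t=\Theta/\Pi$ lies in $[0,1-\delta/(2L\ell)]$.

Consider the following \emph{planned change}. Agent $i$ takes $a_i=\beta_i(M_{ii})$ and $\gamma_i=c_i(a_i)$. Each punisher moves $(a_j,\gamma_j)$ a fraction $t$ of the way to $(u_j^\circ,c_j(u_j^\circ))$. The punishers would stay $\delta_1$-interior, where
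\[
\delta_1=\min\{\delta/2,\ \delta^2/(2L\ell)\}.
\]
The change would add to $Za+\gamma$ a polynomially bounded vector $\zeta$ with $\zeta_i=-\Theta+t\Pi=0$.

Write $\zeta=\zeta^1+\zeta^2$, with $\zeta^1$ supported on $G_1\cup\{0\}$ and $\zeta^2$ on $G_2$. Put $A=1+|\zeta|_\infty$. For $m=1,2$, charge with $p=e_i$, $p'=\zeta^m/A$ and $R=n^6A$, using helpers from the other half. This does not affect $\zeta$. We obtain batteries $\rho_me_i+\rho_m'\zeta^m/A$, and there are two cases.
\begin{itemize}
\item If $|\rho_m|\ge n^5$ for some $m$, then $i$ is reached. We discard the planned change and set $I=\emptyset$.
\item Otherwise $|\rho_m'|\ge n^6A$ for both $m$. We make the planned change and set $I=\{i\}$. Shifting the two holders by $-A/\rho_m'$ cancels $\zeta$ up to an error $O(1/n)$.
\end{itemize}
We now have five batteries $B^1,\dots,B^5$ which together reach all agents outside $I$. Put $R_1=n+\max_m|B^m|_\infty$. It is polynomially bounded.

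\emph{Step 3: building the pair.} Let $C_0=L\ell+2\max r\cdot\max|c|$, and fix an integer $K>4$ with $2C_0/(K-4)\le\delta/2$. Choose a set $\mathcal K$ of $K$ unused pool agents different from $i$. Charge $K-1$ times with $R=nR_1$, using helpers outside $\mathcal K$. Each time, take $p,p'$ orthonormal, supported on $\mathcal K$ and orthogonal to the earlier batteries of this step.

The resulting batteries are orthogonal and have norm at least $nR_1$. They span a hyperplane $W=\nu^\perp$ of $\R^{\mathcal K}$. Every vector of $W$ of size $O(R_1)$ can thus be added to $Za+\gamma$, up to $o(1)$, by shifts of size $O(1/n)$.

Relabel the four members of $\mathcal K$ with the smallest $|\nu_j|$ as $1,2,3,4$, and let $\mathcal K'$ be the rest. For $m\le4$ put
\[
\omega^m=e_m-\frac{\nu_m}{\sum_{j\in\mathcal K'}|\nu_j|}\sum_{j\in\mathcal K'}\operatorname{sgn}(\nu_j)e_j\in W .
\]
Its entries on $\mathcal K'$ have modulus at most $1/(K-4)$. Make the two moves
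\[
\pm R_1(\omega^3-\omega^4)(e_1+e_2)^*,\qquad\pm R_1(\omega^1-\omega^2)(e_3+e_4)^* .
\]
They change no diagonal entry. Whatever the two signs are, there are $k\in\{1,2\}$ and $l\in\{3,4\}$ with $Y_{kl}=Y_{lk}=R_1$. These two agents form the pair, and this determines $F$ and $d$.

The last move is $\pm n^{-1}Be_k^*$, where $B=\sum_{m=1}^5t_mB^m$ with $t_m\in[0,1]$. It changes $d$ by $\pm\ell B/n$. Choose the $t_m$ independently and uniformly. Each follower $j$ is reached, so for each sign the probability that $|d_j|\le8ny_*$ after the move is at most $16ny_*/(\ell n^4)=O(n^{-2})$. Hence some choice gives $|d_j|>8ny_*$ for all followers and both signs. For $j=k,l$ we then have
\[
Z_{jj}=O(R_1/n),\qquad d_j=\ell R_1+O(R_1/n).
\]
Thus (P.2) holds. The three moves have changed $Za$ by a vector of $W$ of size $O(R_1)$ and by a multiple $O(1/n)$ of $B$. We cancel both by shifts.

Now put the pair in position $\theta=\frac12$. The resulting change in $Ya$ is cancelled in the same way. The change in $Ma+\gamma$ is $\mu_ke_k+\mu_le_l+O(1/n)$, where $|\mu_k|,|\mu_l|\le C_0$. Cancel $\mu_k\omega^k+\mu_l\omega^l$ by shifts. Up to $o(1)$, what remains is supported on $\mathcal K'$ and has entries of modulus at most $\delta/2$. Cancel it by changing $\gamma_j$ for $j\in\mathcal K'$. These agents were still $\delta$-interior.

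At this stage the residual is $o(1)$ and $\gamma_0=0$. The pair and the agent in $I$ satisfy (P.1). Every follower is $\delta_1$-interior and has $Z_{jj}=M_{jj}$.

\emph{Step 4: removing the residual.} For $m=k,l$ there is a vector $\hat a^m=O(1/n)$, supported on the holders of Step 3, with $Z\hat a^m=\omega^m+O(1/n)$. If $I=\{i\}$, we also use the bounded vector $\hat a^i$ of Step 2, for which $Z\hat a^i=M\hat a^i$ is bounded. All these vectors are supported on $F$. In the rows $k,l,i$, their images under $Z$ form the matrix
\[
\begin{pmatrix}1&0&O(1)\\0&1&O(1)\\0&0&\Pi\end{pmatrix}+o(1),
\]
whose inverse is bounded. If $I=\emptyset$, we keep only the first two rows and columns.

We can therefore remove the residual exactly in the rows $\{k,l\}\cup I$, by adding to $a$ a combination of these vectors with coefficients $o(1)$. The remaining residual is $o(1)$ and lies in the rows $F\cup\{0\}$. We absorb it into $\gamma$. Now $(a,\gamma)$ represents $(\lambda,Z)$, $|\gamma_0|<\delta$, and every follower is $\frac12\delta_1$-interior. The invertibility of the same matrix proves (P.4). Condition (P.3) follows from $\theta=\frac12$ and (P.2) once the triples lie in $D_j$, and (P.5) holds for a large $R_0$.

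It remains to check the triples. Since $Z_{jj}=M_{jj}$ for followers, $|y_j|\le C_1$ for a constant $C_1$. Any $\frac14\delta_1$-interior point $(a',\gamma')$ of $\Gamma_j$ is a convex combination of $(u_-,c_j(u_-))$, with a fixed weight $s_0>0$, and another point of $\Gamma_j$. Lift the first point to $\tau_j(n)$, and the second to a convex combination of points $\tau_j(z)$ with $|z|\le z_*$. This gives a point $(a',\gamma',y)\in D_j$ with $y\ge s_0u_-n-C$. Using $\tau_j(-n)$ instead gives one with $y\le-s_0u_+n+C$. By convexity, for large $n$, $D_j$ contains $(a',\gamma',y)$ for all such $(a',\gamma')$ and all $|y|\le C_1+1$. So the triples are interior, and the point is prepared.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{flex}]
By Lemmas~\ref{reach} and~\ref{prep}, each admissible point lies in the hull of a finite union of flexible sets, and hence in a flexible set. The admissible points form a compact set, so finitely many flexible sets cover it. Take the hull of their union.
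\end{proof}

\section*{Appendix 2: proof of Proposition~\ref{main}}

For each $\alpha\in\St^n$, let $V_\alpha$ be the set given by Lemma~\ref{flex}. Write
\[
X[f]=\big(\lambda-\cA f,\;M+(\cB_jf^i)_{ij}\big).
\]
Let $Q$ be the product of $(0,T)$ and an open unit cube in $\R^n$. Call $f$ a \emph{subsolution} if, for each $\alpha$, $f(\cdot,\alpha)\in C_c^\infty(Q;\R^{n+1})$ and $X[f](\cdot,\alpha)\in V_\alpha$ on $\overline Q$. The function $f=0$ is a subsolution.

\emph{Step 1: constant coefficients.} Fix $\alpha$, positive constants $s_j$, and a laminate with barycenter $X$ and atoms in $V_\alpha$. We claim that there is $\Phi\in C_c^\infty(Q;\R^{n+1})$ such that
\begin{equation}\label{frozen}
X+\big(0,(s_j\partial_{jj}\Phi^i)_{ij}\big)
\end{equation}
takes values in $V_\alpha$, and its average error over $Q$ is arbitrarily close to the mean error of the laminate.

We argue by induction on the number of splittings. Let the first one be $X=\mu X^++(1-\mu)X^-$, where $X^+-X^-=(0,pq^*)$. The segment $[X^-,X^+]$ lies in $V_\alpha$ by lamination convexity. Choose a smooth periodic function $\vartheta$ such that $\vartheta''$ takes values in $[-\mu,1-\mu]$, and equals $1-\mu$ and $-\mu$ on intervals of relative lengths close to $\mu$ and $1-\mu$. Choose a cutoff $\eta\in C_c^\infty(Q;[0,1])$ equal to $1$ on an open set of nearly full measure. With $\xi_j=\sqrt{q_j/s_j}$, put
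\[
\Phi(t,x)=N^{-2}\eta(t,x)\,\vartheta(N\xi\cdot x)\,p .
\]
Then \eqref{frozen} is within $O(1/N)$ of $[X^-,X^+]$, so it lies in $V_\alpha$ for large $N$. It equals $X^+$ and $X^-$ on open sets of relative measures close to $\mu$ and $1-\mu$.

Fill these open sets, up to small measure, with finitely many disjoint homothetic copies of $Q$. On each copy, add the function given by the induction hypothesis for $X^\pm$, rescaled as $\rho^2\Phi^\pm(\cdot/\rho)$ and translated. This rescaling preserves the distribution of the second derivatives. The claim follows.

\emph{Step 2: improving a subsolution.} Let $f$ be a subsolution and $\varepsilon'>0$. We claim that there is $f'$, of arbitrarily small $C^1$ norm, such that $f+f'$ is a subsolution whose average error over $Q$ is at most $3\varepsilon'$ for every $\alpha$.

For each $z_0\in\overline Q$ and each $\alpha$, apply Step 1 with $X=X[f](z_0,\alpha)$ and $s_j=s_j(z_0,\alpha)$. Since $V_\alpha$ is flexible, we obtain $\Phi$ with average error at most $\varepsilon'$. Now replace $X$ and $s_j$ in \eqref{frozen} by their values at any point of a small neighborhood of $z_0$. By continuity, the values stay in a compact subset of $V_\alpha$, and the error changes by at most $\varepsilon'$.

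Cover $\overline Q$ by finitely many such neighborhoods, and divide $Q$ into $N^{n+1}$ equal homothetic copies. For large $N$ each copy lies in one of the neighborhoods. On it, let $f'(\cdot,\alpha)$ be the translate of the corresponding $N^{-2}\Phi(N\,\cdot)$. Then $f'$, $\partial_tf'$ and $Df'$ are $O(1/N)$. So are $\cA f'$, including the term which couples the regimes, and the first-order part of $\cB_jf'$. The claim follows for large $N$.

\emph{Step 3: passage to the limit.} By Step 2, choose $f_1,f_2,\dots$ such that each sum $f_1+\dots+f_m$ is a subsolution with average error at most $2^{-m}$, and
\[
|f_m|+|\partial_tf_m|+|Df_m|\le2^{-m}\varepsilon .
\]
We may also require
\[
\big|\langle\partial_{jj}f_m,\partial_{jj}f_{m'}\rangle_{L^2(Q)}\big|\le4^{-m}\qquad\text{for all }m'<m,\ j,\ \alpha .
\]
Indeed, two integrations by parts move the derivatives onto the smooth function $f_{m'}$, and $f_m$ can be taken as small as we like.

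The sets $V_\alpha$ are bounded, $M$ and $b_1$ are bounded, and $s_j$ is bounded below. Hence the partial sums of $\sum_m\partial_{jj}f_m$ are uniformly bounded, by a constant independent of $Q$. Expanding their squared norms gives $\sum_m\|\partial_{jj}f_m\|^2_{L^2}<\infty$. Expanding the squared norms of the tails then shows that the series converges in $L^2(Q)$. Therefore $f=\sum_mf_m$ satisfies $\err(X[f])=0$ a.e.\ in $Q$.

Carry this out on every cube of the unit lattice in $\R^n$. The global partial sums are smooth and vanish at $t=T$. They converge in $C^1$, and their derivatives $\partial_{jj}$ are uniformly bounded and converge in $L^2$ on bounded sets. In particular, the spatial Laplacian of the limit $f$ is bounded. The interior Calder\'on--Zygmund estimate, applied at almost every time, shows that $D^2f$ is in $L^p$ on bounded sets for every $p<\infty$. Thus $f$ has all the stated properties.\qed

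\begin{thebibliography}{99}

\bibitem[Andersson and Djehiche(2011)]{AD}
Andersson, D. and Djehiche, B. (2011), `A maximum principle for SDEs of mean-field type', \emph{Appl. Math. Optim.} \textbf{63}.

\bibitem[Bayraktar and Horikawa(2026)]{BH}
Bayraktar, E. and Horikawa, H. (2026), `Quantitative convergence rates for extended mean field games with volatility control', arXiv:2601.07028.

\bibitem[Cardaliaguet et~al.(2019)]{CDLL}
Cardaliaguet, P., Delarue, F., Lasry, J.-M. and Lions, P.-L. (2019), \emph{The Master Equation and the Convergence Problem in Mean Field Games}, Princeton University Press.

\bibitem[Cardaliaguet and Rainer(2020)]{CR}
Cardaliaguet, P. and Rainer, C. (2020), `An example of multiple mean field limits in ergodic differential games', \emph{NoDEA Nonlinear Differential Equations Appl.} \textbf{27}.

\bibitem[Carmona et~al.(2013)]{CDL}
Carmona, R., Delarue, F. and Lachapelle, A. (2013), `Control of McKean--Vlasov dynamics versus mean field games', \emph{Math. Financ. Econ.} \textbf{7}.

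\bibitem[De~Lellis and Sz\'ekelyhidi(2009)]{DS}
De Lellis, C. and Sz\'ekelyhidi, L. (2009), `The Euler equations as a differential inclusion', \emph{Ann. of Math.} \textbf{170}.

\bibitem[Djete(2021)]{Dj}
Djete, M. F. (2021), `Large population games with interactions through controls and common noise: convergence results and equivalence between open-loop and closed-loop controls', arXiv:2108.02992.

\bibitem[Doncel et~al.(2019)]{DGG}
Doncel, J., Gast, N. and Gaujal, B. (2019), `Discrete mean field games: existence of equilibria and convergence', \emph{J. Dyn. Games} \textbf{6}.

\bibitem[Fudenberg et~al.(1994)]{FLM}
Fudenberg, D., Levine, D. and Maskin, E. (1994), `The folk theorem with imperfect public information', \emph{Econometrica} \textbf{62}.

\bibitem[Fudenberg and Maskin(1986)]{FM}
Fudenberg, D. and Maskin, E. (1986), `The folk theorem in repeated games with discounting or with incomplete information', \emph{Econometrica} \textbf{54}.

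\bibitem[Gromov(1986)]{Gr}
Gromov, M. (1986), \emph{Partial Differential Relations}, Springer.

\bibitem[H\"ollig(1983)]{Ho}
H\"ollig, K. (1983), `Existence of infinitely many solutions for a forward backward heat equation', \emph{Trans. Amer. Math. Soc.} \textbf{278}.

\bibitem[Huang et~al.(2006)]{HMC}
Huang, M., Malham\'e, R. P. and Caines, P. E. (2006), `Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle', \emph{Commun. Inf. Syst.} \textbf{6}.

\bibitem[Jackson and Tangpi(2024)]{JT}
Jackson, J. and Tangpi, L. (2024), `Quantitative convergence for displacement monotone mean field games with controlled volatility', \emph{Math. Oper. Res.} \textbf{49}.

\bibitem[Krylov(1980)]{Kr}
Krylov, N. V. (1980), \emph{Controlled Diffusion Processes}, Springer.

\bibitem[Lacker(2020)]{La}
Lacker, D. (2020), `On the convergence of closed-loop Nash equilibria to the mean field game limit', \emph{Ann. Appl. Probab.} \textbf{30}.

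\bibitem[Lacker and Le~Flem(2023)]{LF}
Lacker, D. and Le Flem, L. (2023), `Closed-loop convergence for mean field games with common noise', \emph{Ann. Appl. Probab.} \textbf{33}.

\bibitem[Lasry and Lions(2007)]{LL}
Lasry, J.-M. and Lions, P.-L. (2007), `Mean field games', \emph{Jpn. J. Math.} \textbf{2}.

\bibitem[Mou et~al.(2026)]{MZZ}
Mou, C., Zhang, J. and Zhou, J. (2026), `Local well-posedness of general mean field game master equations', arXiv:2606.29132.

\bibitem[M\"uller et~al.(2005)]{MRS}
M\"uller, S., Rieger, M. O. and \v{S}ver\'ak, V. (2005), `Parabolic systems with nowhere smooth solutions', \emph{Arch. Ration. Mech. Anal.} \textbf{177}.

\bibitem[M\"uller and \v{S}ver\'ak(2003)]{MS}
M\"uller, S. and \v{S}ver\'ak, V. (2003), `Convex integration for Lipschitz mappings and counterexamples to regularity', \emph{Ann. of Math.} \textbf{157}.

\bibitem[Tai(2014)]{Tai}
Tai, Y. (2014), `A maximum principle for Markov-modulated SDEs of mean-field type and mean-field game', arXiv preprint.

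\bibitem[Tangpi and Zhang(2026)]{TZ}
Tangpi, L. and Zhang, K. (2026), `The convergence problem for ergodic mean field games', arXiv:2612.23040.

\end{thebibliography}

\end{document}
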